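\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}[definition]{Setting}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Deep Ritz on Lipschitz domains: sharp convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
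The deep Ritz method trains a neural network on a Dirichlet energy with a boundary penalty. M\"uller and Zeinhofer showed that for ReLU networks of width $n$ it converges weakly on every bounded Lipschitz domain, and they asked for rates. We prove that their method, unchanged and for arbitrary right hand sides in $L^2$, converges in $H^1$ at the rate $n^{-1/(d-1)}$ in dimension $d\ge3$, with a logarithmic factor if $d=3$. The exponent is optimal, already for a constant right hand side. For depths $L_0(d)\le L\le n$ and a sufficiently strong penalty we find the exact order of the worst case error, which is $(n^2L^2\log n)^{-1/(2(d-1))}$. The results extend to the $p$-Laplace: for all $p,d\ge2$ the optimal rate in $W^{1,p}$ is $(nL)^{-2/(pd-\min\{p,d\})}$ up to logarithms. All rates are attained by networks with exactly zero boundary values, so they persist for arbitrarily large penalties.
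\end{abstract}

\noindent\textbf{Keywords:} Deep Ritz method, ReLU networks, Lipschitz domains, Optimal rates, $p$-Laplace

\tableofcontents

\section{Introduction}

Neural networks have become a common ansatz class for partial differential equations, and the deep Ritz method of \cite{EY} is one of the simplest ways to use them. One minimises the variational energy over a class of networks and adds a penalty for the boundary values. For the Poisson problem on a bounded Lipschitz domain, \cite{MZ19} proved that quasi-minimisers over ReLU networks of growing width converge weakly in $H^1$. They extended this to the $p$-Laplace and left convergence rates as an open problem. The convergence was later shown to be uniform over bounded sets of right hand sides, still without a rate (cf. \cite{DMZ}).

The rates that we know of rely on more regularity than a Lipschitz domain provides. The estimates for the boundary penalty in \cite{MZ22} require a $C^{1,1}$ boundary and a solution in $H^2$. They involve a trade-off in the penalty, and the authors point out that approximation rates with zero boundary values, which would remove it, were not available. For the $p$-Laplace, \cite{KZ} combine a C\'ea lemma with approximation results for smooth functions, and analyses that include sampling and optimisation are surveyed in \cite{JWYZ}. Non-smooth boundaries have been treated in special geometries, for example polygons with analytic data and rectangles with Barron data (cf. \cite{MOPS} and \cite{Woj} respectively). On general Lipschitz domains the closest results concern wavelets. For smooth right hand sides, the Besov regularity of \cite{DD} gives $N$-term approximation in $H^1$ with every exponent below $1/(2(d-1))$ (cf. \cite{DNS}), and this regularity is sharp (cf. \cite{CW}). This suggests the exponent that we find, but it neither controls the penalty nor limits what networks can achieve.

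\subsection*{Main result}

We describe the result for the Poisson problem $-\Delta u=f$ with $u\in H^1_0(\Omega)$, where $\Omega\subset\R^d$ is a bounded Lipschitz domain and $f\in L^2(\Omega)$. As in \cite{MZ19}, let $v_n$ minimise
\[
v\mapsto\frac12\int_\Omega|\nabla v|^2\,\mathrm dx-\int_\Omega fv\,\mathrm dx+n\int_{\partial\Omega}v^2\,\mathrm ds
\]
up to an error $\delta_n$ over the ReLU networks of width $n\ge2$ and depth $\lceil\log_2(d+1)\rceil+1$. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:poisson}
\norm{v_n-u}_{H^1(\Omega)}\le C\sqrt{\delta_n}+C\norm f_{L^2(\Omega)}\cdot
\begin{cases}
n^{-1/2}&d=2,\\
n^{-1/2}\log n&d=3,\\
n^{-1/(d-1)}&d\ge4,
\end{cases}
\end{equation}
and the same holds for every larger penalty. For $d\ge3$ no other penalty, loss function or fixed depth gives a better exponent. Indeed, Theorem \ref{thm:lower} provides one Lipschitz domain on which, for constant $f$, every network of width $n$ and given depth has error at least $c\,n^{-1/(d-1)}(\log n)^{-5/2}$.

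The two theorems also cover growing depths $L_0(d)\le L\le n$ and the $p$-Laplace with $p\ge2$ and $f\in L^{p'}(\Omega)$. With a sufficiently strong penalty and accurate optimisation, the worst case error in $W^{1,p}$ is of order
\begin{align*}
&(n^2L^2\log n)^{-\frac1{p(d-1)}}&&\text{if $p<d$, up to constants,}\\
&(n^2L^2)^{-\frac1{(p-1)d}}&&\text{if $p\ge d$, up to logarithms.}
\end{align*}
Here the worst case is taken over $\norm f_{L^{p'}}\le1$ and a uniformly Lipschitz family of domains. The first rate is dictated by the boundary and the second by the right hand side.

\section{Notation and preliminaries}

Throughout, $d\ge2$, $2\le p<\infty$ and $p'=p/(p-1)$, and logarithms are to base two. We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $d$, $p$, the diameter of $\Omega$ and its Lipschitz character.

\subsection{Preliminaries on ReLU networks}

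\begin{definition}[Network classes]
Let $\rho(t)=\max\{0,t\}$ act componentwise. We denote by $\NN(n,L)$ the set of scalar functions $T_l\circ\rho\circ T_{l-1}\circ\dots\circ\rho\circ T_1$ with $l\le L$, where the $T_k$ are affine and all intermediate dimensions are at most $n$. We call $n$ the \emph{width} and $L$ the \emph{depth}, so there are at most $L-1$ hidden layers. The weights are not restricted.
\end{definition}

Widths add when networks are summed, and two neurons carry a number through a layer since $t=\rho(t)-\rho(-t)$. We will use two known results. We put $V(n,L)\coloneqq n^2L^2\log(nL)$.

\begin{theorem}[VC dimension, \cite{BHLM}]\label{thm:vc}
For $n,L\ge2$, the sets $\{x\in\R^d:v(x)>0\}$ with $v\in\NN(n,L)$ form a class of VC dimension at most $C(d)V(n,L)$.
\end{theorem}

\begin{theorem}[Univariate functions, {\cite[Lemma 4.2]{Yang}}, cf. \cite{DDFHP}]\label{thm:univariate}
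A continuous piecewise linear function with at most $6b^2\ell$ breakpoints on a compact interval agrees there with a network of width $6b+2$ with $2\ell$ hidden layers.
\end{theorem}

The usual representation of simplicial hat functions needs a depth that grows with $d$, although two hidden layers suffice on uniform planar meshes (cf. \cite{HLX}). We use a different hat function, which has two hidden layers in every dimension. It is a mixed difference of the Fr\'echet--Hoeffding bound $W(y)=\rho(y_1+\dots+y_d-d+1)$ from the theory of copulas (cf. \cite{Nelsen}).

\begin{definition}[Hat function]
With $\clip(t)\coloneqq\rho(t)-\rho(t-1)$ we set
\[
\phi(x)\coloneqq\sum_{e\in\{0,1\}^d}(-1)^{|e|}\,W\big(\clip(x_1+1-e_1),\dots,\clip(x_d+1-e_d)\big).
\]
For $g\in L^1_{\mathrm{loc}}(\R^d)$ let $\Pi g\coloneqq\sum_{z\in\Z^d}\bar g_z\,\phi(\cdot-z)$, where $\bar g_z$ is the mean of $g$ over $z+[-\frac12,\frac12]^d$.
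\end{definition}

\begin{lemma}[Quasi-interpolation]\label{lem:hat}
The function $\phi$ is Lipschitz and vanishes outside $(-1,1)^d$. For $g\in W^{1,1}_{\mathrm{loc}}(\R^d)$ and almost every $x$,
\[
|\nabla(\Pi g-g)(x)|\lesssim\int_{[-2,2]^d}|\nabla g(x+y)-\nabla g(x)|\,\mathrm dy.
\]
\end{lemma}

\begin{proof}
If $|x_k|\ge1$, the terms with $e_k=0$ and $e_k=1$ cancel. On $[0,1]^d$ the function $W$ vanishes as soon as one argument does, and $W(y_1,1,\dots,1)=y_1$. Hence the sums over $z_2,\dots,z_d$ telescope to
\[
\sum_{z_2,\dots,z_d}\phi(x-z)=\clip(x_1-z_1+1)-\clip(x_1-z_1),
\]
which is the univariate hat function at $z_1$. The same holds in the other coordinates, so $\Pi$ reproduces affine functions.

Let $a$ be the affine function with gradient $\nabla g(x)$ and the same mean as $g$ on $U=x+[-2,2]^d$. Then $|\nabla(\Pi g-g)(x)|=|\nabla\Pi(g-a)(x)|\lesssim\norm{g-a}_{L^1(U)}$, and Poincar\'e's inequality gives the claim.
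\end{proof}

The next result shows that, apart from the cost of resolving the grid, a sum of $N$ translates of $\phi$ needs only width $\sqrt N$, wherever the translates are placed. Its proof is given in the appendix.

\begin{proposition}[Representation of sparse sums]\label{prop:rep}
Let $S\subset\{1,\dots,K\}^d$ and $v=\sum_{z\in S}c_z\phi(\cdot-z)$.
\begin{enumerate}
\item[(i)] If every hyperplane $\{z_k=\mathrm{const}\}$ contains at most $P$ points of $S$, then $v\in\NN(C(K+P),3)$.
\item[(ii)] In any case, $v\in\NN(C(K+\sqrt{|S|}),4)$.
\item[(iii)] Let $\ell,Q\in\mathbb N$ and let $b\ge2$ be a power of two. Assume that $K<b^Q$ and that the $c_z$ are integers with $|c_z|<b^Q$. Let $\nu_t$ be the number of cubes $2^t(y+[0,1)^d)$, $y\in\Z^d$, that meet $S$, and set
\[
H\coloneqq\sum_{z\in S}\log(2+|c_z|)+\sum_{t=0}^{\lfloor\log K\rfloor}\nu_t.
\]
If $\min\{|S|,H/\log b\}\le b^2\ell^2$, then $v$ agrees on $[1,K]^d$ with a member of $\NN(C_Qb,C_Q\ell)$.
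\end{enumerate}
Here $C$ depends only on $d$, and $C_Q\in\mathbb N$ only on $d$ and $Q$.
\end{proposition}

\subsection{Reminder on Lipschitz domains and the $p$-Dirichlet energy}

For a bounded Lipschitz domain $\Omega$ we write $\sigma(x)\coloneqq\dist(x,\R^d\setminus\Omega)$ and $\Omega_t\coloneqq\{x\in\Omega:\sigma(x)<t\}$. We recall three standard consequences of the description of $\partial\Omega$ by Lipschitz graphs (cf. \cite{Grisvard}).
\begin{enumerate}
\item[(G1)] \emph{Uniform cones.} There are $R,\kappa>0$, finitely many open balls $B_i$ of radius $R$ covering $\overline\Omega$, and invertible matrices $\Xi_i$ with unit columns, such that every column $\xi$ of $\Xi_i$ satisfies
\[
\sigma(x+t\xi)\ge\kappa t\quad\text{for }x\in\overline\Omega\cap2B_i\text{ and }0\le t\le4R.
\]
We fix nonnegative $\psi_i\in C_c^\infty(B_i)$ with $\sum_i\psi_i=1$ on $\overline\Omega$.
\item[(G2)] \emph{Boundary strips.} The $t$-neighbourhood of $\partial\Omega$ has volume $\lesssim t+t^d$. For continuous $g\ge0$ on $\overline\Omega$ we have $\limsup_{t\to0}t^{-1}\int_{\Omega_t}g\,\mathrm dx\lesssim\int_{\partial\Omega}g\,\mathrm ds$.
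\item[(G3)] \emph{Friedrichs' inequality.} We have $\norm v_{W^{1,p}(\Omega)}\lesssim\norm{\nabla v}_{L^p(\Omega)}+\norm v_{L^p(\partial\Omega)}$.
\end{enumerate}
Further, with $A(a)\coloneqq|a|^{p-2}a$, all $a,b\in\R^d$ satisfy
\begin{equation}\label{eq:pointwise}
\tfrac1p|a+b|^p-\tfrac1p|a|^p-A(a)\cdot b\;\simeq\;\big(A(a+b)-A(a)\big)\cdot b\;\simeq\;|a|^{p-2}|b|^2+|b|^p,
\end{equation}
see \cite{DE} or \cite[Lemmas 5 and 14]{KZ}.

\section{Convergence rates for variational energies of deep networks}

We first show that a boundary strip of thickness $t$ carries energy at most of order $t$. This controls the effect of the penalty and allows us to cut the solution off near the boundary. We then approximate what remains on grids that are refined towards the boundary. Finally, we show that the resulting rates are optimal.

\begin{setting}\label{setting}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $\norm f_{L^{p'}(\Omega)}\le1$. For $v\in W^{1,p}(\Omega)$ and $\lambda\ge1$ set
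\[
E(v)\coloneqq\frac1p\int_\Omega|\nabla v|^p\,\mathrm dx-\int_\Omega fv\,\mathrm dx,\qquad
F_\lambda(v)\coloneqq E(v)+\lambda\norm v^2_{L^p(\partial\Omega)}.
\]
For $\lambda=n$ this is the functional of \cite{MZ19}. Let $u$ be the minimiser of $E$ on $W_0^{1,p}(\Omega)$, that is, the weak solution of $-\operatorname{div}A(\nabla u)=f$, extended by zero to $\R^d$. We call $v\in\NN(n,L)$ a \emph{$\delta$-quasi-minimiser} if $F_\lambda(v)\le\inf_{\NN(n,L)}F_\lambda+\delta$.
\end{setting}

Testing the equation with $u$ gives $\norm u_{W^{1,p}}\lesssim1$. We will work with
\[
\DD(g)\coloneqq\int_\Omega|\nabla u|^{p-2}|g|^2+|g|^p\,\mathrm dx,\qquad
\RR(v)\coloneqq\int_\Omega A(\nabla u)\cdot\nabla v-fv\,\mathrm dx.
\]
The functional $\DD$ is convex and satisfies $\DD(2g)\le2^p\DD(g)$, while $\RR$ vanishes on $W^{1,p}_0(\Omega)$. By \eqref{eq:pointwise},
\begin{equation}\label{eq:energy}
E(v)-E(u)-\RR(v)\simeq\DD(\nabla v-\nabla u)\quad\text{for all }v\in W^{1,p}(\Omega).
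\end{equation}

\subsection{Estimates near the boundary}

The first lemma uses the local translations of \cite{Savare}.

\begin{lemma}[Energy of a boundary strip]\label{lem:strip}
For all $t>0$ we have $\norm{\nabla u}_{L^p(\Omega_t)}\lesssim t^{1/p}$ and $\norm u_{L^p(\Omega_t)}\lesssim t^{1+1/p}$.
\end{lemma}

\begin{proof}
Only small $t$ need an argument. Let $t\le R$, let $\xi_i$ be a column of $\Xi_i$, and put $u_t\coloneqq\sum_i\psi_i\,u(\cdot-t\xi_i)$ on $\Omega$. If $x\in B_i\cap\Omega_{\kappa t}$, then $x-t\xi_i\notin\overline\Omega$ by (G1). Thus $u_t$ vanishes on $\Omega_{\kappa t}$ and lies in $W_0^{1,p}(\Omega)$. As $\sum_i\nabla\psi_i=0$ on $\Omega$,
\[
\nabla u_t=\sum_i\psi_i\nabla u(\cdot-t\xi_i)+\sum_i\big(u(\cdot-t\xi_i)-u\big)\nabla\psi_i.
\]
The second sum and $u_t-u$ both have $L^p$ norm $\lesssim t$. By convexity, the $p$-th power of the $L^p$ norm of the first sum is at most
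\[
\int_\Omega\sum_i\psi_i(x+t\xi_i)|\nabla u(x)|^p\,\mathrm dx\le(1+Ct)\norm{\nabla u}_{L^p}^p.
\]
Therefore \eqref{eq:energy} yields
\[
\int_{\Omega_{\kappa t}}|\nabla u|^p\,\mathrm dx\le\DD(\nabla u_t-\nabla u)\lesssim E(u_t)-E(u)\lesssim t.
\]
For almost every $x\in B_i\cap\Omega_{\kappa t}$ we have $|u(x)|\le\int_0^t|\nabla u(x-s\xi_i)|\,\mathrm ds$, and $\sigma<(1+\kappa)t$ on this segment. Minkowski's inequality now gives the second estimate.
\end{proof}

By H\"older's inequality we obtain the following for $0<s\le1$ and every $g$ that vanishes outside $\Omega_{4r}$:
\begin{equation}\label{eq:holder}
\norm g_{L^p}\lesssim s\,r^{1/p}\quad\Longrightarrow\quad\DD(g)\lesssim s^2r.
\end{equation}
The strip estimate also replaces the $H^2$ regularity in the C\'ea lemma of \cite{MZ22}, at the price of a lower power of $\lambda^{-1}$.

\begin{lemma}[C\'ea lemma with penalty]\label{lem:cea}
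Let $v$ be a $\delta$-quasi-minimiser, where $\delta\le1$ if $p>2$. Then every $w\in\NN(n,L)$ that vanishes on $\partial\Omega$ satisfies
\[
\norm{v-u}_{W^{1,p}(\Omega)}^p+\lambda\norm v_{L^p(\partial\Omega)}^2\lesssim E(w)-E(u)+\lambda^{-1}+\delta.
\]
\end{lemma}

\begin{proof}
Let $\zeta_t\coloneqq\rho(1-\sigma/t)$. Since $(1-\zeta_t)v\in W_0^{1,p}(\Omega)$, we have $\RR(v)=\RR(\zeta_tv)$. As $t\to0$, the terms of $\RR(\zeta_tv)$ that do not contain $\nabla\zeta_t$ tend to zero. Lemma \ref{lem:strip} and (G2) give
\[
|\RR(v)|\le\limsup_{t\to0}\,t^{-1}\norm{\nabla u}_{L^p(\Omega_t)}^{p-1}\norm v_{L^p(\Omega_t)}
\le C\norm v_{L^p(\partial\Omega)}\le\frac\lambda2\norm v^2_{L^p(\partial\Omega)}+\frac{C^2}{2\lambda}.
\]
Combining this with $F_\lambda(v)\le E(w)+\delta$ and \eqref{eq:energy}, we find
\[
\norm{\nabla(v-u)}_{L^p}^p+\lambda\norm v_{L^p(\partial\Omega)}^2\lesssim E(w)-E(u)+\lambda^{-1}+\delta.
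\]
If $p>2$, the choice $w=0$ shows $\norm v_{L^p(\partial\Omega)}\lesssim1$. So in all cases $\norm v^p_{L^p(\partial\Omega)}\lesssim\lambda\norm v^2_{L^p(\partial\Omega)}$, and we conclude with (G3).
\end{proof}

Next we track how the classical interior estimate by difference quotients (cf. \cite{Simon}) depends on the distance to the boundary. We write $D_yg\coloneqq g(\cdot+y)-g$ and $\Sigma_r\coloneqq\{r/4<\sigma<4r\}$.

\begin{lemma}[Regularity in a layer]\label{lem:layer}
For $0<r\le\diam\Omega$ and $|y|\le r/16$ we have $\DD(1_{\Sigma_r}D_y\nabla u)\lesssim r\,(|y|/r)^{p'}$.
\end{lemma}

\begin{proof}
Choose $\zeta\in C_c^\infty(\{r/8<\sigma<5r\})$ with $0\le\zeta\le1$, $\zeta=1$ on $\Sigma_r$ and $|\nabla^k\zeta|\lesssim r^{-k}$ for $k\le2$. Put $s=|y|/r$, $g=D_yu$ and
\[
X\coloneqq\int\zeta^2\big(|\nabla u|^{p-2}|\nabla g|^2+|\nabla g|^p\big)\,\mathrm dx\ge\norm{\zeta\nabla g}^p_{L^p}.
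\]
Lemma \ref{lem:strip} gives $\norm g_{L^p(\operatorname{supp}\zeta)}\lesssim|y|r^{1/p}$, and hence
\[
\norm{\nabla(\zeta^2g)}_{L^p}+r\norm{\nabla(g\nabla\zeta^2)}_{L^p}\lesssim X^{1/p}+sr^{1/p}.
\]
We test the equation with $D_{-y}(\zeta^2g)$, which has compact support in $\Omega_{6r}$. Using \eqref{eq:pointwise} and $\norm{A(\nabla u)}_{L^{p'}(\Omega_{6r})}\lesssim r^{1/p'}$, we get
\begin{align*}
X\lesssim\int\zeta^2D_y\big(A(\nabla u)\big)\cdot\nabla g\,\mathrm dx
&=\int fD_{-y}(\zeta^2g)-A(\nabla u)\cdot D_{-y}(g\nabla\zeta^2)\,\mathrm dx\\
&\lesssim(sr+sr^{1/p'})(X^{1/p}+sr^{1/p}).
\end{align*}
Since $r\lesssim r^{1/p'}$ and $p'\le2$, Young's inequality yields $X\lesssim s^{p'}r+s^2r\lesssim s^{p'}r$.
\end{proof}

\subsection{Approximation with zero boundary values and convergence rates}

At distance about $2^{-j}$ from the boundary we use a grid that is finer than this distance by a factor $m_j$.

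\begin{proposition}[Graded approximation]\label{prop:graded}
Let $m_1,\dots,m_J\ge1$ and $N_j\coloneqq2^{j(d-1)}m_j^d$. There is a function $w=\sum_{j=1}^J\sum_iw_{ij}$ with compact support in $\Omega$, where $i$ runs over the balls of \textup{(G1)}, such that
\[
E(w)-E(u)\lesssim2^{-J}+\sum_{j=1}^J2^{-j}m_j^{-p'}.
\]
Up to a scalar factor and an affine change of variables that maps $\overline\Omega$ into $[1,K]^d$, each $w_{ij}$ is a sum as in Proposition \ref{prop:rep}, with integer coefficients and
\[
K\lesssim2^jm_j,\quad P\lesssim m_j(2^jm_j)^{d-2},\quad|S|\lesssim N_j,\quad\sum_z|c_z|\lesssim m_j^2N_j,\quad H\lesssim N_j\log(2m_j).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} We decompose $u$. Let $r_j=2^{-j}\diam\Omega$, and let $\eta_j$ be the mollification of the indicator of $\{\sigma>3r_j/4\}$ with radius $r_j/4$. Then $\eta_0=0$. Moreover $\eta_j=1$ on $\{\sigma\ge r_j\}$ and $\eta_j=0$ on $\{\sigma\le r_j/2\}$. With $\chi_{ij}\coloneqq\psi_i(\eta_j-\eta_{j-1})$ we have
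\[
u=(1-\eta_J)u+\sum_{j=1}^J\sum_i\chi_{ij}u.
\]
Lemma \ref{lem:strip} and \eqref{eq:holder} show that $\DD(\nabla((1-\eta_J)u))\lesssim2^{-J}$.

\medskip\noindent\textbf{Step 2.} We fix $i,j$, drop them from the notation and approximate $g=\chi u$. The function $\chi$ is supported in $B\cap\{r/2\le\sigma\le2r\}$ and satisfies $|\nabla^k\chi|\lesssim r^{-k}$ for $k\le2$. Let $h=c_0r/m$, with a constant $c_0$ so small that $2dh\le\min\{r/16,R\}$. For $|y|\le2dh$, all terms in
\[
D_y\nabla g=\chi(\cdot+y)D_y\nabla u+\big[(D_y\chi)\nabla u+D_y(u\nabla\chi)\big]
\]
vanish outside $\Sigma_r$. By Lemma \ref{lem:strip}, the $L^p$ norm of the bracket is
\[
\lesssim|y|\big(r^{-1}\norm{\nabla u}_{L^p(\Omega_{4r})}+r^{-2}\norm u_{L^p(\Omega_{4r})}\big)\lesssim m^{-1}r^{1/p}.
\]
So Lemma \ref{lem:layer} and \eqref{eq:holder} give $\DD(D_y\nabla g)\lesssim rm^{-p'}$.

We now apply $\Pi$ in the coordinates $\hat x=(h\Xi)^{-1}x+z_0$, where $z_0\in\Z^d$ is chosen such that $\overline\Omega$ is mapped into $[1,K]^d$ with $K\lesssim1/h$. Lemma \ref{lem:hat} and Jensen's inequality yield
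\[
\DD(\nabla(\Pi g-g))\lesssim\sup_{|y|\le2dh}\DD(D_y\nabla g)\lesssim rm^{-p'}.
\]
Let $S=\{z:\bar g_z\ne0\}$. The corresponding grid points lie in $2B\cap\Sigma_r$, and their hat functions are supported in $\Sigma_r$. We round each $\bar g_z$ towards zero to a number $c_zh/m$ with $c_z\in\Z$, and call the resulting function $w_{ij}$. Rounding changes the gradient by $\lesssim1/m$, and only on $\Sigma_r$, which has volume $\lesssim r$. By \eqref{eq:holder} we still have $\DD(\nabla(w_{ij}-g))\lesssim rm^{-p'}$.

Every point lies in at most four of the layers $\Sigma_{r_j}$. We may therefore sum these bounds, and \eqref{eq:energy} gives the estimate for $E(w)-E(u)$.

\medskip\noindent\textbf{Step 3.} It remains to count. If two points of $2B\cap\Omega_{4r}$ differ by $t\xi$ for a column $\xi$ of $\Xi$, then $\kappa|t|<4r$ by (G1). Hence every coordinate line contains $\lesssim m$ points of $S$, and $P\lesssim mK^{d-2}$.

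Let $1\le2^t\le K$. In the original coordinates, the cubes of side $2^t$ that meet $S$ lie within distance $4r+d2^th\lesssim1$ of $\partial\Omega$. By (G2),
\[
\nu_t\lesssim\frac{r+2^th}{(2^th)^d}\lesssim2^{-t(d-1)}N_j.
\]
In particular $|S|=\nu_0\le\sum_t\nu_t\lesssim N_j$. Lemma \ref{lem:strip} and H\"older's inequality give $\norm g_{L^1}\lesssim r^2$, so $\sum_z|c_z|\lesssim mh^{-d-1}r^2\lesssim m^2N_j$. The bound on $H$ now follows from $\log(2+|c_z|)\le\log(2m^2)+2|c_z|/m^2$.
\end{proof}

We are ready for the main theorem. To state it, let
\[
\beta\coloneqq\min\Big\{\frac1{d-1},\frac{p'}d\Big\},\qquad
\Lambda\coloneqq\begin{cases}\log n&p=d,\\1&p\ne d.\end{cases}
\]
Note that $\beta=1/(d-1)$ exactly when $p\le d$, and that $\beta/p=1/(pd-\min\{p,d\})$.

\begin{theorem}[Convergence rates]\label{thm:main}
There is $L_0=L_0(d)$ such that the following holds in Setting \ref{setting}. Let $n\ge2$, and let $\varepsilon$ be given by any applicable line of
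\begin{align*}
&\textup{(a)}\quad\varepsilon=\Lambda^3n^{-2\beta}&&\text{if $d\ge3$ and $L\ge4$,}\\
&\textup{(b)}\quad\varepsilon=n^{-1}(\log n)^{2(d-2)}&&\text{if $p=2$, $d\le3$ and $L\ge3$,}\\
&\textup{(c)}\quad\varepsilon=\Lambda^3(nL)^{-2\beta}&&\text{if $L_0\le L\le n$,}\\
&\textup{(d)}\quad\varepsilon=(n^2L^2\log n)^{-1/(d-1)}&&\text{if $p<d$ and $L_0\le L\le n$.}
\end{align*}
Then some $w\in\NN(n,L)$ vanishes on $\partial\Omega$ and satisfies $\norm{w-u}^p_{W^{1,p}(\Omega)}\lesssim E(w)-E(u)\lesssim\varepsilon$. Moreover, for all $\lambda\ge1$ and $\delta\in[0,1]$, every $\delta$-quasi-minimiser $v$ satisfies
\[
\norm{v-u}_{W^{1,p}(\Omega)}^p+\lambda\norm v_{L^p(\partial\Omega)}^2\lesssim\varepsilon+\lambda^{-1}+\delta.
\]
For $p=2$ all $\delta\ge0$ are allowed.
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, (G3) and Lemma \ref{lem:cea}, it suffices to find $w$ with zero boundary values and $E(w)-E(u)\lesssim\varepsilon$. For bounded $n$ we take $w=0$, so let $n$ be large. We apply Proposition \ref{prop:graded} with $m_j=2^{\alpha(J-j)}$. Then $E(w)-E(u)\lesssim\sum_je_j$, where
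\[
e_j=2^{-J}2^{(1-\alpha p')(J-j)},\qquad N_j=2^{J(d-1)}2^{(\alpha d-d+1)(J-j)}.
\]

\noindent\textbf{Step 1.} In case (b) we use Proposition \ref{prop:rep}(i). For $d=2$ let $\alpha=3/4$. The total width is $\lesssim\sum_j2^jm_j\lesssim2^J$, and $\sum_je_j\lesssim2^{-J}$. For $d=3$ let $\alpha=1/2$. The total width is $\lesssim\sum_j2^jm_j^2=J2^J$, and $\sum_je_j=J2^{-J}$. We take $2^J$ comparable to a small multiple of $n$ and of $n/\log n$ respectively.

\medskip\noindent\textbf{Step 2.} In the other cases let $\alpha$ be the midpoint of $1-1/p$ and $1-1/d$, and put $N_*=\max_jN_j$. There are three regimes.
\begin{itemize}
\item If $p<d$, both $e_j$ and $N_j$ increase geometrically in $j$, and $e_J=N_*^{-1/(d-1)}$.
\item If $p>d$, both decrease geometrically, and $e_1\simeq2^{-\alpha p'J}\simeq N_*^{-p'/d}$.
\item If $p=d$, both are constant, and $e_j=N_*^{-1/(d-1)}$.
\end{itemize}
The number $N_*$ grows geometrically with $J$, so we can prescribe it up to a constant factor. We will always have $N_*\le n^5$ and hence $J\lesssim\log n$. Consequently
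\begin{equation}\label{eq:sums}
\sum_je_j\lesssim\Lambda N_*^{-\beta},\qquad\sum_j\sqrt{N_j}\lesssim\Lambda\sqrt{N_*},\qquad
\sum_j\sqrt{N_j\log(2m_j)}\lesssim\sqrt{N_*}\ \text{ if }p<d.
\end{equation}
For $d\ge3$ we have $2^jm_j\le\sqrt{N_j}$, so Proposition \ref{prop:rep}(ii) gives $w\in\NN(C\Lambda\sqrt{N_*},4)$. We choose $N_*\simeq c(n/\Lambda)^2$ with a small constant $c$. Since $\beta\le1$, this proves (a).

\medskip\noindent\textbf{Step 3.} Choose $N_*\simeq c(nL/\Lambda)^2$ in case (c) and $N_*\simeq cn^2L^2\log n$ in case (d). All the numbers $K$ and $|c_z|$ are $\lesssim N_*^2\le n^{10}$. For large $n$ they are thus smaller than $b^{22}$ whenever $b\ge\sqrt n$. Put $Q=22$, $L_0=C_Q$ and $\ell=\lfloor L/L_0\rfloor$. Proposition \ref{prop:rep}(iii) applies to $w_{ij}$ with a power of two $b_j\ge\sqrt n$ that satisfies
\[
b_j\lesssim\sqrt n+\frac{\sqrt{N_j}}L\quad\text{in case (c)},\qquad
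b_j\lesssim\sqrt n+\frac1L\sqrt{\frac{N_j\log(2m_j)}{\log n}}\quad\text{in case (d)}.
\]
By \eqref{eq:sums}, $w$ agrees on $\overline\Omega$ with a network of depth at most $L$ and width $\lesssim\sqrt n\log n+\sqrt c\,n$. This width is at most $n$ if $c$ is small and $n$ is large, and the first bound in \eqref{eq:sums} gives the stated errors.
\end{proof}

In particular, we obtain the following strengthening of the main theorem of \cite{MZ19}.

\begin{corollary}[Poisson problem]
Let $p=2$ and $L=\lceil\log(d+1)\rceil+1$, and let $v_n\in\NN(n,L)$ be $\delta_n$-quasi-minimisers for penalties $\lambda_n\ge n$. Then \eqref{eq:poisson} holds for all $f\in L^2(\Omega)$. If only $f\in H^1(\Omega)'$ and $\delta_n\to0$, then $v_n\to u$ strongly in $H^1(\Omega)$.
\end{corollary}

\begin{proof}
We have $L=3$ for $d\le3$ and $L\ge4$ for $d\ge4$. So \eqref{eq:poisson} follows from (b) and (a) after dividing $f$, $u$ and $v_n$ by $\norm f_{L^2}$.

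For $f\in H^1(\Omega)'$ and $\eta\in(0,1)$, choose $\tilde f\in L^2(\Omega)$ with $\norm{f-\tilde f}_{H^1(\Omega)'}\le\eta$. By (G3), the sets $\{F_{\lambda_n}\le1\}$ for both right hand sides lie in a ball of $H^1(\Omega)$ that does not depend on $n$ or $\eta$. Hence for large $n$ the function $v_n$ is a $(\delta_n+C_f\eta)$-quasi-minimiser for $\tilde f$. The two exact solutions differ by $\lesssim\eta$, so \eqref{eq:poisson} gives $\limsup_n\norm{v_n-u}_{H^1}\le C_f'\sqrt\eta$. We let $\eta\to0$.
\end{proof}

\subsection{Optimality of the rates}

Our lower bounds hold for every network of the given size, however it is trained. Deriving such bounds from the VC dimension is a standard technique (cf. \cite{Yarotsky}, \cite{Siegel}). What has to be shown here is that the solution carries enough information even for constant $f$. We store this information in small teeth on the boundary and read it off from inside the domain.

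For $h>0$ let $Y\coloneqq\{y\in\R^d:|y|<h/4,\ y_d=0\}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. Consider points $x_1,\dots,x_N\in\R^d$ for which the boxes $U_i\coloneqq x_i+(-4h,4h)^{d-1}\times(0,h)$ are disjoint. For $g\in W^{1,p}(U_i)$ we define, in the sense of traces on the bottom of $U_i$,
\[
T_ig(y)\coloneqq g(x_i+y)-g(x_i+y+3h\mathbf e_1),\qquad y\in Y.
\]

\begin{lemma}[A pattern that networks miss]\label{lem:pattern}
There is $C_1=C_1(d)$ such that for all $h$ and $x_1,\dots,x_N$ as above, some $\omega\subset\{1,\dots,N\}$ has the following property. Let $\tau>0$, and let $g\in W^{1,p}(\bigcup_iU_i)$ satisfy $T_ig\ge\tau$ for $i\in\omega$ and $T_ig=0$ for $i\notin\omega$. Then
\[
\sum_i\int_{U_i}|\nabla(g-v)|^p\,\mathrm dx\gtrsim N\tau^ph^{d-p}
\]
for all $v\in\NN(n,L)$ and all $n,L\ge2$ with $C_1V(n,L)\le N$.
\end{lemma}

\begin{proof}
We may assume $N\ge C_1$. For $y\in Y$, let $\mathcal P_y$ consist of all sets $\{i:T_iv(y)>t\}$ with $t\in\R$ and $v$ as in the statement. The function $v-v(\cdot+3h\mathbf e_1)-t$ lies in $\NN(2n,L)$, and there are at most $N$ admissible pairs $(n,L)$. Theorem \ref{thm:vc} and Sauer's lemma give
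\[
|\mathcal P_y|\le N(e/\vartheta)^{\vartheta N}\quad\text{with }\vartheta=C/C_1.
\]
For large $C_1$ this is at most $\frac12e^{N/8}$.

By Hoeffding's inequality, at most a fraction $e^{-N/8}$ of all sets $\omega$ differ from a given set in fewer than $N/4$ elements. So for each $y$, at least half of all $\omega$ differ from every member of $\mathcal P_y$ in at least $N/4$ elements. This condition is measurable in $y$, because $\{y:\pi\in\mathcal P_y\}$ is open for each $\pi$. By Fubini's theorem, one $\omega$ satisfies it on a set $Y'$ with $|Y'|\ge|Y|/2$.

For almost every $y\in Y'$, the choice $t=\tau/2$ shows that $|T_i(g-v)(y)|\ge\tau/2$ for at least $N/4$ indices. Since $T_i$ annihilates constants, the trace theorem, Poincar\'e's inequality and scaling give
\[
\frac N8\Big(\frac\tau2\Big)^p\le\sum_i\frac1{|Y|}\int_Y|T_i(g-v)|^p\,\mathrm dy\lesssim h^{p-d}\sum_i\int_{U_i}|\nabla(g-v)|^p\,\mathrm dx.\qedhere
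\]
\end{proof}

Let $\mathcal G$ be the set of $1$-Lipschitz functions $\gamma\colon\R^{d-1}\to[0,1]$ with support in $[\frac13,\frac23]^{d-1}$, and put
\[
\Omega^\gamma\coloneqq\{(x',s):x'\in(0,1)^{d-1},\ -\gamma(x')<s<1\}.
\]
These domains have a common Lipschitz character and volume at most two. Hence Theorem \ref{thm:main} holds on all of them, for $f\equiv\frac12$, with one constant. We denote the error of best approximation by
\[
\mathcal E(n,L)\coloneqq\inf_{v\in\NN(n,L)}\norm{\nabla(v-u)}^p_{L^p(\Omega)}.
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
The following statements hold.
\begin{enumerate}
\item[(i)] For all $n,L\ge2$ there is $\gamma\in\mathcal G$ such that $\mathcal E(n,L)\gtrsim V(n,L)^{-1/(d-1)}$ for $\Omega=\Omega^\gamma$ and $f\equiv\frac12$.
\item[(ii)] There is a single $\gamma\in\mathcal G$ such that, for $\Omega=\Omega^\gamma$, $f\equiv\frac12$ and all $n,L\ge2$,
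\[
\mathcal E(n,L)\gtrsim(nL)^{-2/(d-1)}(\log(nL))^{-5}.
\]
\item[(iii)] For every bounded Lipschitz domain and all $n,L\ge2$ there is $f$ with $\norm f_{L^{p'}}\le1$ and $\mathcal E(n,L)\gtrsim V(n,L)^{-p'/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We abbreviate $V=V(n,L)$.

\medskip\noindent\textbf{Step 1.} Take $N$ disjoint open cubes of side $8h$ in $[\frac13,\frac23]^{d-1}$ with centres $x_i'$. Put $x_i=(x_i',0)$ and let $\omega$ be given by Lemma \ref{lem:pattern}. Suppose that $\gamma\in\mathcal G$ agrees on these cubes with
\begin{equation}\label{eq:teeth}
\sum_{i\in\omega}\rho(2h-|x'-x_i'|).
\end{equation}
We claim that, for $\Omega=\Omega^\gamma$ and $f\equiv\frac12$,
\begin{equation}\label{eq:onescale}
\mathcal E(n,L)\gtrsim Nh^d\quad\text{whenever }C_1V\le N.
\end{equation}
The discs $x_i+3h\mathbf e_1+Y$ lie in flat parts of $\partial\Omega$, and so do the discs $x_i+Y$ with $i\notin\omega$. The trace of $u$ vanishes on them. By Lemma \ref{lem:pattern} it is enough to show that $u\gtrsim h$ near $x_i+Y$ for $i\in\omega$.

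We use the comparison principle, which follows from \eqref{eq:pointwise} by testing with the positive part of a difference. It first gives $u\ge0$. The ball with centre $o=x_i+\frac13\mathbf e_d$ and radius $\frac13$ lies in $\Omega$, and the solution on this ball is $c_{d,p}(3^{-p'}-|x-o|^{p'})$ with $c_{d,p}>0$. Hence $u\gtrsim h$ on $B(y_i,h/8)$, where $y_i=x_i+\frac h4\mathbf e_d$.

For $i\in\omega$ we have $B(y_i,h)\subset B(x_i,\sqrt2h)\subset\Omega$. On the annulus $h/8<|x-y_i|<h$ we compare $u$ with the radial $p$-harmonic function that equals $ch$ on the inner sphere and zero on the outer one. By scaling, this yields $u\gtrsim h$ on $B(y_i,h/2)$. That ball contains $x_i+Y$, so \eqref{eq:onescale} is proved.

\medskip\noindent\textbf{Step 2.} For (i) we choose $h\simeq V^{-1/(d-1)}$ so small that $N\ge C_1V$ cubes fit, and define $\gamma$ by \eqref{eq:teeth}. Then $Nh^d\gtrsim V^{-1/(d-1)}$.

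For (ii) we fix a large $k_0$ and disjoint intervals $I_k\subset[\frac13,\frac23]$ of length $k^{-2}$, for $k\ge k_0$. In $I_k\times[\frac13,\frac23]^{d-2}$ we place $N_k\simeq k^{-2}h_k^{1-d}$ cubes, where $h_k=2^{-k}$. Let $\gamma$ be the sum over $k$ of the functions \eqref{eq:teeth}. The teeth have disjoint supports, so $\gamma$ is their supremum and belongs to $\mathcal G$. Given $n$ and $L$, take the least $k\ge k_0$ with $N_k\ge C_1V$. Then $N_k\lesssim V$ and $k\lesssim\log(nL)$, and \eqref{eq:onescale} gives
\[
\mathcal E(n,L)\gtrsim k^{-2}h_k\simeq k^{-2}(k^2N_k)^{-1/(d-1)}\gtrsim k^{-4}V^{-1/(d-1)}.
\]

\noindent\textbf{Step 3.} For (iii) let $x_i$ be the centres of $N\ge C_1V$ disjoint cubes of side $8h$ in $\Omega$, where $h\simeq V^{-1/d}$, and take $\omega$ from Lemma \ref{lem:pattern}. Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi=1$ on $B(0,\frac12)$, and set
\[
u\coloneqq ah^{p'}\sum_{i\in\omega}\psi\Big(\frac{\cdot-x_i}h\Big),\qquad f\coloneqq-\operatorname{div}A(\nabla u).
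\]
As $A$ is $C^1$ and $(p'-1)(p-1)=1$, we have $|f|\lesssim a^{p-1}$. Thus $\norm f_{L^{p'}}\le1$ for a small constant $a$. Lemma \ref{lem:pattern} with $\tau=ah^{p'}$ gives $\mathcal E(n,L)\gtrsim Nh^{d+p'}\gtrsim V^{-p'/d}$.
\end{proof}

Since $\log(nL)\le2\log n$ for $L\le n$, the rate (d) in Theorem \ref{thm:main} is optimal up to a constant. The rates (a) and (c), and (b) for $d=3$, are optimal up to logarithms.

\section{Conclusions and further research}

We determined how fast the deep Ritz method converges when the domain is only Lipschitz. For the Poisson problem in dimension $d\ge3$, the depth and the penalty chosen in \cite{MZ19} already give the best exponent possible at any fixed depth. The results have the following limitations.
\begin{enumerate}
\item As in \cite{MZ19}, integrals are exact, weights are unrestricted, and the optimisation enters only through $\delta$. The constants depend on the dimension.
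\item The lower bounds concern $n$ and $L$. We have not shown that the term $\lambda^{-1}$ is sharp. In particular, for $d=2$ we obtain the optimal exponent only with a larger depth and penalty than those in \eqref{eq:poisson}.
\end{enumerate}
We suggest three questions for further work.
\begin{enumerate}
\item Find the optimal rate for $1<p<2$ and the exact logarithmic factors for $p\ge d$.
\item Decide whether two hidden layers attain the exponent $1/(d-1)$ in every dimension.
\item Determine how many quadrature points are needed to preserve these rates.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem[Bartlett et al., 2019]{BHLM} Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63).

\bibitem[Carter and Wegman, 1979]{CarW} Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. \emph{J. Comput. System Sci.}, 18.

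\bibitem[Cioica-Licht and Weimar, 2020]{CW} Cioica-Licht, P. A. and Weimar, M. (2020). On the limit regularity in Sobolev and Besov scales related to approximation theory. \emph{J. Fourier Anal. Appl.}, 26. arXiv:1904.04521.

\bibitem[Dahlke and DeVore, 1997]{DD} Dahlke, S. and DeVore, R. A. (1997). Besov regularity for elliptic boundary value problems. \emph{Comm. Partial Differential Equations}, 22.

\bibitem[Dahlke et al., 2006]{DNS} Dahlke, S., Novak, E., and Sickel, W. (2006). Optimal approximation of elliptic problems by linear and nonlinear mappings I. \emph{J. Complexity}, 22.

\bibitem[Daubechies et al., 2022]{DDFHP} Daubechies, I., DeVore, R., Foucart, S., Hanin, B., and Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 55.

\bibitem[Diening and Ettwein, 2008]{DE} Diening, L. and Ettwein, F. (2008). Fractional estimates for non-differentiable elliptic systems with general growth. \emph{Forum Math.}, 20.

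\bibitem[Dondl et al., 2021]{DMZ} Dondl, P., M\"uller, J., and Zeinhofer, M. (2021). Uniform convergence guarantees for the deep Ritz method for nonlinear problems. arXiv:2111.05637.

\bibitem[E and Yu, 2018]{EY} E, W. and Yu, B. (2018). The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Commun. Math. Stat.}, 6.

\bibitem[Grisvard, 1985]{Grisvard} Grisvard, P. (1985). \emph{Elliptic Problems in Nonsmooth Domains}. Pitman.

\bibitem[He et al., 2021]{HLX} He, J., Li, L., and Xu, J. (2021). ReLU deep neural networks from the hierarchical basis perspective. arXiv:2105.04156.

\bibitem[Jiao et al., 2026]{JWYZ} Jiao, Y., Wu, P., Yang, J. Z., and Zhang, P. (2026). Error analysis of deep learning. arXiv:2611.23321.

\bibitem[Kaltenbach and Zeinhofer, 2022]{KZ} Kaltenbach, A. and Zeinhofer, M. (2022). The deep Ritz method for parametric $p$-Dirichlet problems. arXiv:2207.01894.

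\bibitem[Marcati et al., 2020]{MOPS} Marcati, C., Opschoor, J. A. A., Petersen, P. C., and Schwab, C. (2020). Exponential ReLU neural network approximation rates for point and edge singularities. arXiv:2010.12217.

\bibitem[M\"uller and Zeinhofer, 2019]{MZ19} M\"uller, J. and Zeinhofer, M. (2019). Deep Ritz revisited. arXiv:1912.03937.

\bibitem[M\"uller and Zeinhofer, 2022]{MZ22} M\"uller, J. and Zeinhofer, M. (2022). Error estimates for the deep Ritz method with boundary penalty. In \emph{Mathematical and Scientific Machine Learning}. arXiv:2103.01007.

\bibitem[Nelsen, 2006]{Nelsen} Nelsen, R. B. (2006). \emph{An Introduction to Copulas}. Springer, second edition.

\bibitem[Savar\'e, 1998]{Savare} Savar\'e, G. (1998). Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.}, 152.

\bibitem[Shen et al., 2022]{SYZ} Shen, Z., Yang, H., and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157.

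\bibitem[Siegel, 2023]{Siegel} Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24.

\bibitem[Simon, 1981]{Simon} Simon, J. (1981). R\'egularit\'e de la solution d'un probl\`eme aux limites non lin\'eaires. \emph{Ann. Fac. Sci. Toulouse Math.}, 3.

\bibitem[Telgarsky, 2016]{Tel} Telgarsky, M. (2016). Benefits of depth in neural networks. In \emph{Conference on Learning Theory}.

\bibitem[Vardi et al., 2022]{VYS} Vardi, G., Yehudai, G., and Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. In \emph{International Conference on Learning Representations}.

\bibitem[Wojtowytsch, 2026]{Woj} Wojtowytsch, S. (2026). Elliptic regularity theory in Barron spaces and applications to the deep Ritz method. arXiv:2607.25100.

\bibitem[Yang, 2025]{Yang} Yang, Y. (2025). On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. \emph{Appl. Comput. Harmon. Anal.} arXiv:2409.00901.

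\bibitem[Yarotsky, 2018]{Yarotsky} Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}.

\end{thebibliography}

\appendix
\section*{Appendix}

Here we prove Proposition \ref{prop:rep}. For real numbers $a=(a_k^0,a_k^1)_{k\le d}$ and $s$ let
\[
\MM(a;s)\coloneqq\sum_{e\in\{0,1\}^d}(-1)^{|e|}\rho\Big(s+\sum_ka_k^{e_k}\Big).
\]
This expression uses $2^d$ neurons, is positively homogeneous, and vanishes in two situations.
\begin{enumerate}
\item[(M1)] It vanishes if $a_k^0=a_k^1$ for some $k$, since the terms cancel in pairs.
\item[(M2)] It vanishes if $|s|\ge\sum_k\max_e|a_k^e|$, since then all arguments of $\rho$ lie on one side of zero and $d\ge2$.
\end{enumerate}
With $t^e(s)\coloneqq\clip(s+1-e)-1+1/d$ we have $\phi(x)=\MM((t^e(x_k))_{k,e};0)$. Note that $|t^e|\le1$ and $t^0(\pm1)=t^1(\pm1)$. We also use the gate
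\[
\Gamma(y,s)\coloneqq\clip(y+s+\tfrac12)-\clip(s+\tfrac12).
\]
For $|y|\le\frac12$ and $s\in\Z$ it equals $y$ if $s=0$ and zero otherwise. Moreover $\Gamma(0,s)=0$ for all real $s$.

For (i) and (ii) we split $S$ into its $4^d$ residue classes modulo $4\Z^d$. So we assume $S\subset G$, where $G$ is one residue class in $\{1,\dots,K\}^d$. The distinct intervals $[z_k-1,z_k+1]$ with $z\in G$ are then disjoint. Whenever we prescribe a function of $x_k$ on some of them, we extend it linearly in between and constantly beyond. All functions used below are then affine combinations of the $d(K+2)$ neurons $\rho(x_k-j)$, $0\le j\le K+1$, which form the first hidden layer.

\begin{proof}[Proof of Proposition \ref{prop:rep}(i)]
After a further splitting by sign we may assume $c_z>0$. Each point of $S$ shares a coordinate with fewer than $dP$ others. Greedy colouring therefore divides $S$ into at most $dP$ classes in which no two points share a coordinate. It suffices to treat one class $\{z^1,\dots,z^m\}$ with $2^d$ neurons in the second hidden layer.

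On $[z_k^l-1,z^l_k+1]$ we prescribe $a_k^e(x_k)=c_{z^l}t^e(x_k-z^l_k)$ and $l_k(x_k)=l$. Consider
\[
\MM(a(x);s(x))\quad\text{with}\quad s(x)=d\,\max_zc_z\cdot\sum_{k=2}^dm^{k-2}\big(l_k(x_k)-l_1(x_1)\big).
\]
If some $x_k$ lies in none of the intervals, this vanishes by (M1). Otherwise the sum in $s(x)$ is an integer. As $|l_k-l_1|<m$, it is zero only if all labels $l_k$ agree. If they do not agree, we get zero by (M2). If they all equal $l$, we get $c_{z^l}\phi(x-z^l)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}(ii)]
Let $N=|S|\ge1$ and $q=\lceil\sqrt N\rceil$. We distribute $S$ into buckets by universal hashing (cf. \cite{CarW}). Choose the numbers $h_k(j)\in\{0,\dots,q-1\}$ independently and uniformly, and put $h(z)=\sum_kh_k(z_k)$. Two distinct points have the same value modulo $q$ with probability $1/q$. If $N_b$ counts the points of $S$ with $h(z)\equiv b$ modulo $q$, then
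\[
\mathbb E\sum_{b=0}^{q-1}\Big(N_b-\frac Nq\Big)^2=N+\frac{N(N-1)}q-\frac{N^2}q\le N.
\]
So for some choice of $h$, each bucket $S_b=\{z\in S:h(z)=b\}$, $0\le b<dq$, has at most $N/q+\sqrt N\le2q$ elements. We list them as $z_{b,1},z_{b,2},\dots$

The index $I(z)=\sum_kK^{k-1}z_k$ is injective on $G$. Both $h$ and $I$ are sums of univariate functions, so the first layer provides extensions $h(x)$ and $I(x)$ that are constant on each box $z+[-1,1]^d$ with $z\in G$. On these boxes we also prescribe $a^e_k(x_k)=t^e(x_k-z_k)$. With $\lesssim q$ neurons, the second hidden layer passes on $I$ and computes, for all $b$,
\[
\Phi_b=\MM\big(a;d(h-b)\big),\qquad\mathbf 1_b=\clip(h-b+1)-\clip(h-b).
\]
Outside the boxes all $\Phi_b$ vanish by (M1). On the box of $z$, the pair $(\Phi_b,\mathbf 1_b)$ equals $(\phi(x-z),1)$ if $b=h(z)$, and $(0,0)$ otherwise by (M2).

After rescaling we may assume $|c_z\phi|\le\frac12$. With $8q$ neurons, the third hidden layer computes
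\[
\sum_{j=1}^{2q}\Gamma\Big(\sum_{b:|S_b|\ge j}c_{z_{b,j}}\Phi_b,\;I-\sum_{b:|S_b|\ge j}I(z_{b,j})\mathbf 1_b\Big).
\]
This vanishes outside the boxes. On the box of $z$, the $j$-th term is $c_z\phi(x-z)$ if $z=z_{h(z),j}$ and zero otherwise. Hence the sum equals $v$.
\end{proof}

The last part builds on bit extraction (cf. \cite{BHLM}, \cite{Yarotsky}), on the gain of a factor $\log b$ in \cite{SYZ}, on the blockwise storage of \cite{VYS}, and on the encoding of sparse vectors by gaps in \cite{Siegel} and \cite{Yang}.

\begin{proof}[Proof of Proposition \ref{prop:rep}(iii)]
In this proof, constants depend on $d$ and $Q$, and all networks have width $O(b)$.

\medskip\noindent\textbf{Step 1.} We extract digits. If $s$ is within $\frac14$ of an integer $Z\in[0,b^r)$, the leading one of the $r$ digits of $Z$ in base $b$ is
\[
\sum_{a=1}^{b-1}\clip\big(2(s-ab^{r-1})+\tfrac32\big).
\]
Subtracting its contribution and repeating, we obtain one digit per layer.

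This also allows us to multiply a number $|y|\le\frac12$ by an integer $|k|<b^Q$ in depth $O(1)$. We extract the digits $k_j$ of $k+b^Q$ and use $k_jy=\sum_{a<b}a\,\Gamma(y,k_j-a)$. The resulting network returns zero whenever $y=0$, whatever the real input $k$ is. By rescaling, the same works for $|y|\le\norm\phi_\infty$.

\medskip\noindent\textbf{Step 2.} Let $g$ be an integer valued function on $\{0,\dots,b^{dQ}-1\}$ with $|g|\le b^{O(1)}$ and with $O(b^2\ell^2)$ intervals of constancy. We show that $g$ can be computed in depth $O(\ell)$.

Adding a constant, we assume $0\le g\le B$ with $B\le b^{O(1)}$. Describe each interval of constancy by the triple $(s,s',y)$ of its end points and its value. Divide the intervals into $O(b^2\ell)$ groups of $\ell$ consecutive ones, filling the last group with triples $(0,0,0)$. For each group, concatenate its triples, in fields of equal length, into one integer with $O(\ell)$ digits in base $b$.

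The map that sends $i$ to the integer of its group has a piecewise linear interpolant with $O(b^2\ell)$ breakpoints. By Theorem \ref{thm:univariate} it needs depth $O(\ell)$. In each of $\ell$ further rounds of depth $O(1)$, we extract the next triple and add
\[
\rho\big(y-B\big[1-\clip(i-s+1)+\clip(i-s')\big]\big)
\]
to a running sum. This term is $y$ if $s\le i\le s'$ and zero otherwise, so the final sum is $g(i)$.

\medskip\noindent\textbf{Step 3.} We compute the coefficients. Let $\mu(z)<b^{dQ}$ be the Morton index of $z$, obtained by interleaving the binary digits of $z_1,\dots,z_d$. Since $b$ is a power of two, $\mu$ is a sum of functions of the single base $b$ digits of the $z_k$, and it can be computed in depth $O(1)$. Put $c(\mu(z))=c_z$ for $z\in S$, and $c(i)=0$ for all other $i$. We claim that $c$ can be computed in depth $O(\ell)$. If $|S|\le b^2\ell^2$, this follows from Step 2. So assume $H\le b^2\ell^2\log b$.

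Let $i_1<i_2<\cdots$ be the elements of $\mu(S)$. For $j\ge2$ we give $i_j$ the \emph{cost}
\[
\log(1+i_j-i_{j-1})+\log(2+|c(i_j)|).
\]
A dyadic cube of side $2^t$ corresponds to $2^{td}$ consecutive indices. Hence at most $\nu_t$ gaps $i_j-i_{j-1}$ are at least $2^{td}$, and none is if $2^t>K$. It follows that the total cost is at most $dH$.

We cut the list $i_1,i_2,\dots$ into runs. Each run consists of one element, its \emph{head}, followed by the longest possible \emph{tail} of total cost at most $T\coloneqq\frac13\log b$. A tail and the next head together cost more than $T$. So there are at most $1+dH/T=O(b^2\ell^2)$ runs.

The \emph{type} of a tail is its sequence of gaps and coefficients. Since
\[
\sum_{g\ge1}\sum_{k\in\Z}(1+g)^{-2}(2+|k|)^{-2}<\frac34,
\]
the sum of $4^{-\mathrm{cost}}$ over all types is at most $4$. Thus at most $4\cdot4^T$ types occur. A type determines the string of values of $c$ from just after the head to the end of the run, and this string has length at most $2^T$. We write one string for each type into a table $\pi\colon\Z\to\Z$. As $4\cdot8^T=4b$, we can take $\pi$ to vanish outside $\{1,\dots,4b\}$, so it is computed by one hidden layer. Now
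\[
c(i)=c_{\mathrm{head}}(i)+\pi(i+o(i)).
\]
Here $c_{\mathrm{head}}$ equals $c$ at the heads and zero elsewhere. On the positions covered by the string of a run, $o$ is the constant shift that takes them to the corresponding place in the table. Everywhere else $o=4b+1$. Step 2 applies to $c_{\mathrm{head}}$ and to $o$, which proves the claim.

\medskip\noindent\textbf{Step 4.} We assemble the network. For $a\in\{0,1,2,3\}^d$ let $\Phi^a\coloneqq\sum_{z\in a+4\Z^d}\phi(\cdot-z)$. By (M1),
\[
\Phi^a(x)=\MM\big((\tilde t^e(x_k-a_k))_{k,e};0\big),
\]
where $\tilde t^e$ is $4$-periodic, equals $t^e$ on $[-1,1]$ and is affine on $[1,3]$. Each $\tilde t^e$ is a linear combination of the four functions $\rho(1-\dist(\cdot-j,4\Z))$, $0\le j\le3$. On an interval of length $O(b^Q)$ around zero, these are computed in depth $O(1)$ by composing sawtooth functions with $O(b)$ teeth (cf. \cite{Tel}), because
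\[
\dist(s,4b^{r-1}\Z)=\dist\big(\dist(s,4b^r\Z),4b^{r-1}\Z\big).
\]

Let $x\in[1,K]^d$. If $\Phi^a(x)\ne0$, there is exactly one $z\in a+4\Z^d$ with $|x-z|_\infty<1$, and it lies in $\{1,\dots,K\}^d$. The number $(x_k-a_k)/4$ is within $\frac14$ of the nonnegative integer $(z_k-a_k)/4$, so Step 1 recovers $z$. Step 3 then gives $c(\mu(z))$, and the multiplication of Step 1 gives $c(\mu(z))\Phi^a(x)=c(\mu(z))\phi(x-z)$. If $\Phi^a(x)=0$, the same network returns zero. Summing over $a$, we obtain $v(x)$.
\end{proof}

\end{document}
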